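# Tight Hardness Bounds for Bayes-Optimal Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of minimizing Bayesian cumulative regret when the reward function is a Gaussian process on a finite domain, observed in Gaussian noise. The optimal policy for this model is commonly described as intractable, but to our knowledge this has not been proved. We show that computing the optimal regret to within an additive constant is PSPACE-complete. We then determine how closely an efficient policy can approach it. For kernels of rank $d$, no polynomial-time policy is always within a factor $d^{1-\epsilon}$ of optimal, even with logarithmic slack, unless planted cliques can be detected in time $n^{O(\sqrt{\log n})}$. The exponent is tight, since a one-step rule achieves a factor $d$ up to logarithmic terms. The hardness results also hold for the squared exponential kernel.

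## 1 Introduction

Gaussian process (GP) bandits are the standard model behind Bayesian optimization, and include linear bandits with a Gaussian prior. A learner queries a random function $f$ at points $a_1,\dots,a_T$ and receives noisy values. A policy $\pi$ is judged by its *Bayesian regret*, and the benchmark is the smallest regret of any policy:

$$R_T(\pi)=\mathbb E\sum_{t=1}^T\Big(\max_a f(a)-f(a_t)\Big),\qquad \mathrm{OPT}=\inf_\pi R_T(\pi).\tag{1}$$

An optimal policy solves a dynamic program over posterior distributions. The apparent infeasibility of this program is the usual reason for adopting an acquisition function instead (Russo & Van Roy, 2018). Frazier (2018) points out that it is poorly understood how much such rules lose against the multi-step optimum.

A large dynamic program is not a proof of hardness, however. In the discounted problem with independent arms, the program is exponentially large and an index rule solves it (Gittins, 1979). The Gaussian model also lacks the usual sources of difficulty. The function never changes, every action is always available, and the posterior has a closed form. In this paper, we show that the problem is nevertheless PSPACE-complete, and we identify the best approximation ratio available in polynomial time.

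### 1.1 Related Work

Most of the theory of GP bandits concerns regret rates (Srinivas et al., 2010; Russo & Van Roy, 2018). For a fixed smooth stationary kernel in one dimension, Scarlett (2018) determined the optimal rate up to a logarithmic factor. Other results compare an efficient policy directly with the optimum, in structured cases. Guha & Munagala (2013) approximate the optimal *reward* for independent arms within a constant factor. Singhvi et al. (2026) show that greedy selection is first-order optimal with random candidate actions when the horizon is proportional to the dimension.

PSPACE-hardness is known for partially observed Markov decision processes and restless bandits (Papadimitriou & Tsitsiklis, 1987; 1999), and for navigation in an uncertain graph (Papadimitriou & Yannakakis, 1991; Fried et al., 2013). These models have an evolving state, which can force decisions to be made in a given order. Without such a state, NP-hardness or stronger results are known for information acquisition under discrete priors (Madani et al., 2004; Krause & Guestrin, 2009; Chawla et al., 2020). Those constructions do not apply to Gaussian priors.

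Our reductions pass through the problem of spanning a target with few given vectors. This problem is hard to approximate within $2^{(\log n)^{1-\epsilon}}$ (Arora et al., 1997; Amaldi & Kann, 1998; Foster et al., 2015). We need an adaptive version of it, and a gap that is nearly linear in the dimension.

### 1.2 Our Results and Their Implications

**Main Results (Informal).** *Computing the optimal regret of a GP bandit is PSPACE-complete. Under a planted clique assumption, the best ratio to the optimal regret that a polynomial-time policy can guarantee for kernels of rank $d$ is $d^{1-o(1)}$, up to logarithmic factors in the instance size.*

These results have the following consequences.

- The lower bound covers every polynomial-time method. This includes efficient implementations of upper confidence bounds, Thompson sampling, knowledge gradient, information-directed sampling and bounded lookahead.
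- The difficulty lies entirely in planning. In our instances, inference is linear algebra and an acquisition function can be maximized by enumeration.
- Under a worst-case assumption alone, ratios of $2^{(\log N)^{1-\epsilon}}$ are impossible, where $N$ is the instance size.
- No unusual kernel is needed. The hardness persists for the squared exponential (SE) kernel on a finite subset of $\mathbb R^d$, with a given prior mean.

Section 2 introduces a combinatorial game that GP bandits can simulate. Section 3 uses it to prove PSPACE-hardness, and Section 4 to prove hardness of approximation.

## 2 Problem Setup

### 2.1 Gaussian Process Bandits

An instance consists of a horizon $T$ and a finite action set $\mathcal A$, with a mean $\mu_a\in\mathbb Q$ and a feature vector $x_a\in\mathbb Q^d$ for each action. The reward function is

$$f(a)=\mu_a+\langle x_a,\theta\rangle,\qquad\theta\sim N(0,I_d).$$

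Thus $f$ is a GP whose kernel has rank at most $d$. In round $t$, the learner picks $a_t$ and observes $f(a_t)+z_t$, where the $z_t$ are independent $N(0,1)$ variables.

The *size* $N\ge2$ of an instance is a common upper bound on $d$, $|\mathcal A|$, $T$, all $|\mu_a|$ and $\|x_a\|$, and the bit length of each number. It is given in unary. Hardness therefore cannot come from exponentially long horizons or exponentially small noise.

An *efficient policy* may be randomized. It takes the instance as input, reads polynomially many bits of each observation, and runs in time $\mathrm{poly}(N)$. It is an *$\alpha$-approximation* if $R_T(\pi)\le\alpha(\mathrm{OPT}+1)$ on every instance.

The realized regret has second moment $\mathrm{poly}(N)$. Hence $\mathrm{poly}(N)$ simulations estimate the regret of an efficient policy to within $\pm1$ with probability $0.99$. We use this to turn policies into decision procedures.

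### 2.2 Complexity Assumptions

We use two standard facts and one average-case assumption.

**Fact 1** (Shamir, 1992; Shen, 1992). For each language in PSPACE, an input can be mapped in polynomial time to a Boolean circuit $V(y,r)$, with $y,r\in\{0,1\}^n$, that has the following property. Let $r$ be uniform, and let a player choose each $y_j$ after seeing $r_1,\dots,r_{j-1}$. The largest achievable probability of $V(y,r)=1$ is one if the input is in the language, and at most $1/2$ otherwise.

A *projection game* is a left-regular bipartite graph $(U,V,E)$ with a map $\pi_e:[q]\to[q]$ on each edge. Its value is the largest fraction of edges $e=(u,v)$ for which a labeling can satisfy $\pi_e(\mathrm{label}(u))=\mathrm{label}(v)$.

**Fact 2** (Arora et al., 1998; Raz, 1998). Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm distinguishes projection games of size $n$ and value one from those of value at most $2^{-(\log n)^{1-\epsilon}}$.

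**Assumption 1.** For some $\delta\in(0,1/2)$, no randomized algorithm with running time $n^{O(\sqrt{\log n})}$ distinguishes, with success probability $2/3$, the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^\delta\rceil$ random vertices.

The best known algorithms take time $n^{O(\log n)}$. The strongish planted clique hypothesis of Manurangsi et al. (2021) asserts that this is optimal, and Assumption 1 asks for a much smaller lower bound.

### 2.3 Reduction from a Spanning Game

A *spanning game of size $M$* consists of *probes* $b_1,\dots,b_m\in\mathbb Z^d$ and a set $\Omega$ of *scenarios*. Each scenario $\omega$ has a *selector* $g_\omega\in\mathbb Z^d$ and a *target* $v_\omega\in\mathbb Z^d$. The selectors are distinct. The numbers $d$, $m$, $|\Omega|$ and the norms of all these vectors are at most $M$.

Nature draws $\theta\sim N(0,I_d)$, which defines the true scenario $\omega^*=\arg\max_\omega\langle g_\omega,\theta\rangle$. A strategy adaptively buys exact values $\langle b_j,\theta\rangle$ and stops with a set $S$ of probes. Its cost is

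$$\mathrm{cost}=\begin{cases}|S|&\text{if }\mathrm{dist}(v_{\omega^*},\mathrm{span}\,S)<1/M,\\ M&\text{otherwise.}\end{cases}$$

We write $\mathrm{val}$ for the infimum of the expected cost over randomized strategies.

For upper bounds, we need strategies that tolerate noise. We say that $S$ *determines* a vector if it is a linear combination of $S$ whose coefficients have $\ell_1$ norm at most $M$. A *$k$-certificate* is a deterministic strategy with the following properties:

1. It buys at most $k$ probes.
2. It branches only on signs of $\langle e,\theta\rangle$, where $e$ comes from a fixed list of at most $M$ nonzero integer vectors and is determined by the probes already bought.
3. Almost surely, it ends by naming $\omega^*$, with $v_{\omega^*}$ determined.

**Lemma 1.** *For sufficiently large $M$, a spanning game of size $M$ can be converted in time $\mathrm{poly}(M)$ into a GP bandit with the same $d$ and size $N=M^{120}$, such that the following hold with $c=M^{33}$:*

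1. *$\mathrm{OPT}\ge c\,(\mathrm{val}-1/M)$.*
2. *If the game has a $k$-certificate, then $\mathrm{OPT}\le c\,(k+1/M)$.*

*Proof.* See Appendix A. ∎

The bandit has expensive actions that measure the probes accurately, and cheap actions that reveal almost nothing. In scenario $\omega$, the rewards of the cheap actions form a parabola with its peak at $\langle v_\omega,\theta\rangle$. To prove the first part, we give the learner side information and convert its remaining uncertainty about the peak into regret, as in the genie argument of Scarlett (2018).

Appendix A also proves the same bounds for the SE kernel in input dimension $d$, with polynomially larger size. All hardness results below therefore hold for that kernel as well.

## 3 Hardness of Exact Optimization

**Theorem 1** (PSPACE-Completeness). *Computing $\mathrm{OPT}$ to within $\pm1$ is PSPACE-hard, and can be done in polynomial space. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient policy satisfies $R_T(\pi)\le\mathrm{OPT}+1$ on every instance.*

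The polynomial-space algorithm is a routine discretization and is given in Appendix B. The hardness proof has two obstacles, both caused by the absence of a state. The learner can make its moves in any order, and it can revise a move after seeing the response. We remove the first obstacle by secret sharing. For the second, we arrange that any revision costs an extra probe.

### 3.1 Auxiliary Lemma

A *free-order game* is given by a 3-CNF formula $\varphi(y,\beta)$. There are player variables $y_1,\dots,y_p$, and uniformly random bits $\beta$ divided into possibly empty groups $\beta_1,\dots,\beta_p$. The player repeatedly picks any unset index $i$, sets $y_i$, and then sees $\beta_i$.

**Lemma 2.** *For each language in PSPACE, an input can be mapped in polynomial time to a free-order game with the following property. If the input is in the language, some deterministic player always satisfies $\varphi$. Otherwise, no player satisfies $\varphi$ with probability above $1/2$.*

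*Proof.* Take $V$ from Fact 1. For $i\le n$, let $\beta_i=(\beta_{ij})_{i\le j\le n}$, and define $r_j=\bigoplus_{i\le j}\beta_{ij}$. Add a player variable, with an empty group, for each gate of a fan-in-two circuit computing $V(y,r(\beta))$. Let $\varphi$ state that every gate is correct and the output is one.

A player who moves in the natural order learns $r_j$ after setting $y_j$. It can follow the winning strategy for $V$ and then fill in the gates. This proves the first claim.

For the second, we simulate any free-order player in the ordered game. Suppose that it sets $y_i$ with $i\le n$, and that the longest fully set prefix of $y_1,\dots,y_n$ changes from length $J_0$ to length $J$. If $J>J_0$, then $i=J_0+1$. For $j=J_0+1,\dots,J$ in turn, submit $y_j$, receive $r_j$, and choose $\beta_{ij}$ so that $\bigoplus_{i'\le j}\beta_{i'j}=r_j$. Draw all other bits of $\beta_i$ afresh.

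The simulated player sees independent uniform bits, as it should. Whenever it satisfies $\varphi$, the circuit $V$ accepts. ∎

### 3.2 Proof of Hardness in Theorem 1

Take the game from Lemma 2, and let $q$ be its number of clauses.

**The probes.** We build a graph with a root $o$. For each $i\le p$, *layer* $i$ has two *hubs* $h_{i,0},h_{i,1}$ and a node set $W_i$. This set contains one *bit node* for each bit of $\beta_i$, and one *pointer node* $(i,C)$ for each clause $C$. Put $W=\bigcup_iW_i$. There is also a node $z_C$ for each clause, and one further node $z_0$. The edges are as follows:

- Each hub $h_{i,b}$ is joined to $o$ and to every node of $W_i$.
- The hub $h_{i,b}$ is joined to $z_C$ if setting $y_i=b$ satisfies $C$.
- The node $z_0$ is joined to $o$.

The $d$ coordinates are indexed by the non-root nodes. The edge $\{w,w'\}$ gives the probe $e_w-e_{w'}$, where $e_o=0$. We identify $\beta$ with the signs of $\theta$ on the bit nodes.

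**The scenarios.** Let $B(C)$ be the set of at most three bit nodes occurring in $C$. For each $i$, $C$ and $\alpha\in\{\pm1\}^{B(C)}$, the scenario $\omega=(i,C,\alpha)$ has

$$g_\omega=4d^4e_{(i,C)}+\sum_{w\in B(C)}\alpha_we_w,\qquad v_\omega=e_z+\sum_{w\in W}e_w.$$

Here $z=z_0$ if $\alpha$ satisfies $C$, and $z=z_C$ otherwise. In the true scenario, $\alpha$ agrees with $\beta$. We may assume that $d$ is large, and we set

$$M=d^6,\qquad k=|W|+p+1.$$

**Inputs in the language.** Follow the winning player. When it sets $y_i=b$, buy the edges from $h_{i,b}$ to $o$ and to $W_i$. This determines $e_w$ for each $w\in W_i$, and so reveals $\beta_i$.

Once all layers are bought, the differences $g_\omega-g_{\omega'}$ are determined, and their signs identify $\omega^*$. Its clause is satisfied by $\beta$ or by $y$, so one more edge connects its node $z$ to the root. This determines $v_{\omega^*}$. The list of sign tests has length $O(d^2)$ and all coefficient norms are $O(d^4)$, so this is a $k$-certificate.

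**Inputs outside the language.** Fix a strategy. Layer $i$ is *opened* when an edge at one of its hubs is first bought. If that hub is $h_{i,b}$, set $y_i=b$. When the strategy stops, open the remaining layers one at a time with $y_i=0$. We claim that

$$\mathrm{cost}\ge k+\mathbf 1\{(y,\beta)\text{ violates the clause of }\omega^*\}.\tag{2}$$

Let $z$ be the node in the target of $\omega^*$. Suppose first that $S$ does not connect some node of $W\cup\{z\}$ to $o$. The indicator vector of that node's component is orthogonal to all bought probes, and has inner product at least one with $v_{\omega^*}$. Hence $\mathrm{dist}(v_{\omega^*},\mathrm{span}\,S)\ge d^{-1/2}$, and the cost is $M\ge k+1$.

Otherwise, the component of $o$ contains $W$, the node $z$, and a hub from every layer. This gives $|S|\ge k$. If $|S|=k$, then $S$ is a tree on exactly these nodes, and its hub in layer $i$ is $h_{i,y_i}$. Either $z=z_0$, or $z$ is adjacent to one of these hubs. In both cases the clause is satisfied, which proves (2).

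It remains to bound the probability of a violation. Reveal $\theta$ outside $W$ at the start, and reveal $\theta$ on $W_i$ when layer $i$ is opened. This suffices to answer every purchase. Unopened layers are independent of the past. We may therefore generate the pointer coordinates from independent vectors $\xi_1,\dots,\xi_p\sim N(0,I_q)$, giving $\xi_j$ to the $j$-th layer opened.

Condition on $\xi_1,\dots,\xi_{p-1}$. The strategy now acts as a randomized player of the free-order game, so some clause is violated with probability at least $1/2$. The pair $(y,\beta)$ is independent of $\xi_p$. By symmetry, each coordinate of $\xi_p$ has the same conditional probability of being the largest of all $pq$ pointers, and this probability has mean $1/(pq)$. The largest pointer therefore belongs to a violated clause with probability at least $1/(2pq)\ge1/(2d)$.

The pointer of $\omega^*$ is the largest one unless two pointers are within $(4d^4)^{-1}\sum_w|\theta_w|$ of each other, where the sum is over bit nodes. Pointers are independent of bit nodes, so a union bound shows that this has probability at most $d^2\cdot d/(4d^4)=1/(4d)$. By (2),

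$$\mathrm{val}\ge k+\frac1{4d}.$$

**Completion of the proof.** By Lemma 1, $\mathrm{OPT}$ is at most $c(k+1/M)$ in the first case and at least $c(k+1/(4d)-1/M)$ in the second. The gap exceeds $c/(8d)>10$. The language can thus be decided from an estimate of $\mathrm{OPT}$, or by simulating a policy with regret at most $\mathrm{OPT}+1$. ∎

## 4 Hardness of Approximation

**Theorem 2** (Lower Bound). *Fix $\epsilon\in(0,1)$ and $C>0$.*

1. *Under Assumption 1, there is no efficient $Cd^{1-\epsilon}(\log N)^C$-approximation.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, there is no efficient $C2^{(\log N)^{1-\epsilon}}$-approximation.*

The following complement, proved in Appendix C, shows that the exponent of $d$ cannot be raised.

**Proposition 1** (Upper Bound). *There is an efficient $O(d\log^3N)$-approximation.*

Both parts of Theorem 2 use games with a single scenario. For the first, we need a target that is either spanned by polylogarithmically many probes, or far from the span of any $K/2$ probes for a much larger $K$. A random projection then brings the dimension down to nearly $K$.

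### 4.1 Auxiliary Lemmas

Let $G$ be an input graph as in Assumption 1, and set

$$r_0=\big\lceil\sqrt{2\log_2n}\,\big\rceil,\quad r=\lceil2r_0/\delta\rceil,\quad D=r_0+1,\quad K=\lfloor n^{\delta/4}\rfloor,\quad P=\lfloor n^{(1-0.9\delta)r}\rfloor.$$

Draw independent uniform tuples $X_1,\dots,X_P\in[n]^r$. Let $H$ be the graph on $[P]$ in which $a$ and $b$ are adjacent if every entry of $X_a$ is adjacent in $G$ to every entry of $X_b$. This is a randomized graph product, and our analysis of it follows Manurangsi et al. (2021).

**Lemma 3.** *The following hold with probability $1-o(1)$.*

1. *In the planted case, $H$ has a clique of size $\lceil\log^3n\rceil$.*
2. *In the null case, for each $1\le t\le K$, every $t$ vertices of $H$ span fewer than $Dt$ edges.*

*Proof.* The number of tuples inside the planted clique is binomial with mean at least $n^{0.1\delta r}/2$. With probability $1-o(1)$, there are at least $\lceil\log^3n\rceil$ of them. The first $\lceil\log^3n\rceil$ are pairwise disjoint except with probability $O(r^2n^{-\delta}\log^6n)$, and they then form a clique.

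For the second part, expose the entries of $t\le K$ given tuples one at a time. Each repeats an earlier entry with conditional probability at most $rK/n$. The probability that some $t$ tuples cover fewer than $\delta rt/2$ vertices is therefore at most

$$P^t\,2^{rt}(rK/n)^{(1-\delta/2)rt}\le\big(2rn^{-0.15\delta}\big)^{rt}.$$

These bounds sum to $o(1)$. We may thus assume that any $t\le K$ tuples cover at least $r_0t$ vertices. By Hall's theorem, any such tuples contain pairwise disjoint subsets of size $r_0$, one from each.

If $t\le K$ vertices of $H$ span $Dt$ edges, then $G$ contains $t$ disjoint $r_0$-sets of which $Dt$ pairs are completely joined. Since $t^2\le n$, this has probability at most

$$n^{r_0t}\,(t^2)^{Dt}\,2^{-r_0^2Dt}\le n^{(r_0+D-2D)t}=n^{-t}.$$

Summing over $t$ completes the proof. ∎

We next turn dense subgraphs into linear dependencies, using a real analogue of a Tanner code (Tanner, 1981). Applebaum et al. (2010) use a related link between planted dense structures and short dependencies.

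Let $\rho=\lceil640D^2\ln P\rceil=O(\log^{5/2}n)$. Put $k_0=2\rho+2$ and $k=\binom{k_0}2=O(\log^5n)$. We work in $\mathbb R^{1+P\rho}$, with one special coordinate and a block of $\rho$ coordinates for each vertex of $H$. The target $\tilde v$ is the unit vector in the special coordinate.

For each edge $e$ of $H$, draw $\phi_e\in\{\pm1\}^\rho$ and $\chi_e\in\{1,\dots,k_0\}$ uniformly and independently. The vector $\tilde b_e$ has $\chi_e$ in the special coordinate, $\phi_e$ in the blocks of both endpoints, and zeros elsewhere.

**Lemma 4.** *The following hold with probability $1-o(1)$.*

1. *In the planted case, $\tilde v$ is a combination of $k$ of the vectors $\tilde b_e$, with coefficients of $\ell_1$ norm at most $2k$.*
2. *In the null case, $\tilde v$ is at distance at least $1/(2k_0K)$ from the span of any set of at most $K/2$ of them.*

*Proof.* In the planted case, fix a $k_0$-clique of $H$. Its $k$ edges involve only $k_0\rho<k$ block coordinates. Some combination $\sum_e\lambda_e\tilde b_e$ of these edges with $\|\lambda\|_\infty=1$ therefore vanishes on every block. We can choose $\lambda$ independently of the $\chi_e$.

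Pick an edge with $|\lambda_e|=1$. As its $\chi_e$ varies, the special coordinate of the combination takes $k_0$ values spaced one apart. Its absolute value is thus at least $1/2$ with probability at least $1-1/k_0$. Dividing by this coordinate proves the first part.

For the second part, Hoeffding's inequality and a union bound show that, with probability at least $1-2/P$,

$$|\langle\phi_e,\phi_{e'}\rangle|\le\frac{\rho}{8D}\quad\text{for all }e\ne e'.$$

Let $S$ be a set of at most $K/2$ edges. By Lemma 3, every nonempty subgraph of $S$ has a vertex of degree less than $2D$. Removing such vertices one at a time orients $S$ with all out-degrees below $2D$.

Let $w=\sum_{e\in S}\lambda_e\tilde b_e$ and $\eta=\|w-\tilde v\|$. Each block of $w$ has norm at most $\eta$. For an edge $e$ with tail $a$, taking the inner product of block $a$ with $\phi_e$ gives

$$|\lambda_e|\le\eta+\frac1{8D}\sum_{e'\in S:\,a\in e'}|\lambda_{e'}|.$$

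When we sum over $e\in S$, each $e'$ is counted at most $4D$ times. Hence $\|\lambda\|_1\le K\eta/2+\|\lambda\|_1/2$, so $\|\lambda\|_1\le K\eta$. The special coordinate now gives $1-\eta\le k_0K\eta$, and therefore $\eta\ge1/(2k_0K)$. ∎

### 4.2 Proof of Theorem 2

**Reducing the dimension.** Let $\Pi$ be a $d\times(1+P\rho)$ matrix of independent signs. For a fixed subspace of dimension $j$, with probability at least $1-2e^{-t^2}$, all $w$ in the subspace satisfy

$$\|\Pi w\|\ge\big(\sqrt d-C_0(\sqrt j+t)\big)\|w\|,$$

where $C_0$ is an absolute constant (Vershynin, 2018, Theorem 4.6.1). At most $P^{2K}$ subspaces are spanned by $\tilde v$ together with at most $K/2$ of the $\tilde b_e$. Take $t^2=3K\ln P$ and $d=\lceil C_1K\ln P\rceil$ for a large constant $C_1$. With probability $1-o(1)$, we then have $\|\Pi w\|\ge\|w\|$ on all of these subspaces.

**Proof of the first part.** Consider the game with probes $\Pi\tilde b_e$, a single scenario with selector zero and target $\Pi\tilde v$, and size $M=P^2$. By Lemma 4, with probability $1-o(1)$ it has a $k$-certificate in the planted case, and $\mathrm{val}\ge K/2$ in the null case. Lemma 1 gives a bandit with

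$$N=n^{O(\sqrt{\log n})},\qquad d=O(K\log^{3/2}n).$$

In the planted case, a $Cd^{1-\epsilon}(\log N)^C$-approximation has regret at most $cK^{1-\epsilon}\,\mathrm{polylog}\,n=o(cK)$. In the null case, every policy has regret at least $c(K/2-1)$. Simulating the policy distinguishes the two cases in time $n^{O(\sqrt{\log n})}$, contradicting Assumption 1.

**Proof of the second part.** We adapt the reduction of Arora et al. (1997). Take a projection game from Fact 2 with soundness $\gamma=2^{-(\log n)^{1-\epsilon/2}}$. Replacing each left vertex by $|V|$ copies preserves the value, so we may assume that $|V|\le|U|$.

Use one coordinate for each $v\in V$ and one for each pair $(e,\sigma)\in E\times[q]$, and write $\mathbf 1_{(\cdot)}$ for the unit vectors. There is a single scenario with target $\sum_v\mathbf 1_v$. The probes are

$$b_{u,\alpha}=\sum_{e\ni u}\mathbf 1_{(e,\pi_e(\alpha))},\qquad b_{v,\sigma}=\mathbf 1_v-\sum_{e\ni v}\mathbf 1_{(e,\sigma)}.$$

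Let $M$ be a sufficiently large fixed power of $n$. If a labeling satisfies every edge, its probes sum to the target, which gives a $2|U|$-certificate.

Suppose instead that the value is at most $\gamma$, and that a combination of $S$ is within $1/M\le1/(4q)$ of the target. Coordinate $v$ shows that some probe $b_{v,\sigma(v)}$ has coefficient at least $3/(4q)$. For each $e=(u,v)$, coordinate $(e,\sigma(v))$ then forces $S$ to contain some $b_{u,\alpha}$ with $\pi_e(\alpha)=\sigma(v)$.

Label each $v$ by $\sigma(v)$, and label each $u$ uniformly from the $n_u$ labels it has in $S$. The expected fraction of satisfied edges is at least $|U|^{-1}\sum_u1/n_u\ge|U|/|S|$. Hence $|S|\ge|U|/\gamma$, and so $\mathrm{val}\ge|U|/\gamma$.

By Lemma 1, the optimal regrets in the two cases differ by a factor $\Omega(1/\gamma)$. Since $\log N=O(\log n)$, this grows faster than $2^{(\log N)^{1-\epsilon}}$. Simulating the policy would therefore contradict Fact 2. ∎

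## 5 Conclusion and Discussion

We have shown that Bayes-optimal planning in GP bandits is PSPACE-complete, although inference is easy and the environment is static. Under a planted clique assumption, the best efficient approximation ratio is nearly linear in the rank of the kernel.

Three features of our instances mark the limits of these results. First, the prior standard deviation of some actions exceeds the noise level by a polynomial factor. This makes a measurement an indivisible purchase, and our reductions do not cover a bounded signal-to-noise ratio. Second, the prior mean is not constant and the dimension grows, so the case of a centered stationary prior in fixed dimension remains open. Third, the nearly linear bound uses an average-case assumption and $d^{O(\sqrt{\log d})}$ actions. It would be interesting to prove it from a worst-case assumption with polynomially many actions.

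## Appendix A. Proof of Lemma 1

**The instance.** Set

$$\Lambda=M^{16},\qquad R=M^{26},\qquad c=M^{33},\qquad T=M^{120},\qquad s=16M^3c/T,$$

and write $Z_\omega=\langle v_\omega,\theta\rangle$. There is one action for each probe $j$. There is also a *bet* $(\omega,u)$ for each scenario $\omega$ and each $u\in M^{-3}\mathbb Z\cap[-M^2,M^2]$. The rewards are

$$f(j)=-c+R\langle b_j,\theta\rangle,\qquad f(\omega,u)=s\big(\Lambda\langle g_\omega,\theta\rangle+uZ_\omega-u^2/2\big).$$

They are affine in $\theta$, and we can take $N=T$.

**A surrogate loss.** Let $F_\omega=\Lambda\langle g_\omega,\theta\rangle+Z_\omega^2/2$ and $F=\max_\omega F_\omega$. Define $\ell(a)=sF-f(a)$. For a bet,

$$\ell(\omega,u)/s=(F-F_\omega)+(u-Z_\omega)^2/2,\tag{3}$$

and both terms are nonnegative.

The event $\mathcal B=\{\|\theta\|\le M\}$ fails with probability at most $e^{-M^2/8}$. All cumulative losses are bounded in absolute value by $\mathrm{poly}(M)(1+\|\theta\|^2)$. Events of probability $e^{-\Omega(M^2)}$ thus contribute $o(1)$ to their expectations, and we absorb these contributions into the error terms. On $\mathcal B$, the following hold:

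- The reward of every bet, and also $sF$, has absolute value at most $2sM^{18}=32M^{-66}$.
- Every probe has $|\ell(j)-c|\le2cM^{-5}$.
- We have $0\le sF-\max_af(a)\le sM^{-6}$.

By the last property, every policy satisfies

$$R_T(\pi)=\mathbb E\sum_t\ell(a_t)+O(cM^{-3}).\tag{4}$$

Let $\mathcal E$ be the event that $\mathcal B$ holds and $|\langle g_\omega-g_{\omega'},\theta\rangle|\ge M^{-11}$ for all $\omega\ne\omega'$. The selectors are distinct integer vectors, so $\mathbb P[\mathcal B\setminus\mathcal E]\le M^{-9}$. Since $|Z_\omega|\le M^2$ on $\mathcal B$,

$$F-F_{\omega^*}\le M^4\ \text{ on }\mathcal B,\qquad F_{\omega^*}-F_\omega\ge1\ \text{ on }\mathcal E\text{ for all }\omega\ne\omega^*.\tag{5}$$

**Lower bound.** Fix a policy, and let $n_{\mathrm p}$ be the number of rounds in which it plays a probe. Put $q_t=\min\{1,\ell(a_t)/s\}$ if $a_t$ is a bet, and $q_t=0$ otherwise. Define

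$$X=\min\{M,n_{\mathrm p}\}+\frac{16M^3}T\sum_tq_t\ \le\ 17M^3.$$

On $\mathcal B$, we have $\sum_t\ell(a_t)\ge c(1-2M^{-5})X$. By (4), it suffices to show that $\mathbb EX\ge\mathrm{val}-O(M^{-2})$.

Replace the observation from every bet by pure $N(0,1)$ noise. For each $\theta\in\mathcal B$, the KL divergence between the original and modified histories is at most $T(32M^{-66})^2/2=512M^{-12}$. By Pinsker's inequality, $\mathbb EX$ changes by $O(M^{-3})$. We work with the modified process from now on. In it, the policy defines a strategy for the spanning game, because such a strategy can generate all the noise itself.

Let $S_t$ be the set of probes played before round $t$, and let $S$ be the final set. Condition on the policy's randomness, the past noise, and the exact values of the probes in $S_t$. This fixes $a_t$. Each $Z_\omega$ is then Gaussian with standard deviation $\mathrm{dist}(v_\omega,\mathrm{span}\,S_t)$.

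Let $J_t$ be the event that $a_t$ is a bet $(\omega,u)$ for which this distance is at least $1/M$. On $J_t$, the conditional probability that $|u-Z_\omega|\ge1/M$ exceeds $1/4$. By (3),

$$\mathbb E[q_t\mathbf 1_{J_t}]\ge\frac{\mathbb P[J_t]}{8M^2}.$$

Let $\mathcal F$ be the failure event $\{\mathrm{dist}(v_{\omega^*},\mathrm{span}\,S)\ge1/M\}$. Suppose that $a_t=(\omega,u)$ is a bet and that $\mathcal E\cap\mathcal F$ holds but $J_t$ does not. Since $S_t\subseteq S$, we must have $\omega\ne\omega^*$. Then $q_t=1$ by (3) and (5). Combining the two cases,

$$\mathbb Eq_t\ge\frac1{8M^2}\,\mathbb P[\{a_t\text{ is a bet}\}\cap\mathcal E\cap\mathcal F].$$

It follows that

$$\mathbb EX\ge\mathbb E\Big[\min\{M,n_{\mathrm p}\}+2M\Big(1-\frac{n_{\mathrm p}}T\Big)\mathbf 1_{\mathcal E\cap\mathcal F}\Big].$$

The quantity in brackets is always at least $|S|$. On $\mathcal E\cap\mathcal F$ it is at least $M$, since either $n_{\mathrm p}\ge M$ or $n_{\mathrm p}\le T/2$. Hence $\mathbb EX\ge\mathbb E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\ge\mathrm{val}-O(M^{-8})$, which proves the first part.

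**Upper bound.** We may assume that $k\le M$. Run the certificate, estimating $\langle b_j,\theta\rangle$ from the observation $Y$ by $(Y+c)/R$. Then repeatedly play the bet given by the named scenario and the grid point nearest to the estimate of its target. If erroneous signs make the run invalid, stop after at most $k$ probes and play any bet.

Except with probability $e^{-\Omega(M^2)}$, all noise terms are at most $M$ in absolute value. Every determined linear form is then estimated to within $M^2/R=M^{-24}$. The probability that some vector $e$ in the list has $|\langle e,\theta\rangle|\le M^{-24}$ is at most $M^{-23}$. Outside these events, the run agrees with the exact one, names $\omega^*$, and on $\mathcal B$ chooses $u$ within $M^{-3}$ of $Z_{\omega^*}$.

Every bet has $\ell/s\le4M^{18}$ on $\mathcal B$. By (3) and (5), the chosen bet satisfies

$$\mathbb E[\ell/s]\le M^{-6}+M^4\cdot M^{-9}+4M^{18}\cdot M^{-23}+e^{-\Omega(M^2)}=O(M^{-5}).$$

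The expected total loss is at most $kc(1+2M^{-5})+O(TsM^{-5})=c(k+O(M^{-2}))$. Together with (4), this proves the second part. ∎

**The SE kernel.** Let $G$ be a centered GP on $\mathbb R^d$ with kernel $e^{-\|x-x'\|^2/2}$. For the instance above, and a sufficiently large fixed power $A$ of $N$, consider the rewards $\mu_a+A\,G(x_a/A)$. This is the SE prior with amplitude $A$ on the points $x_a/A$.

The gradient $\theta=\nabla G(0)$ is $N(0,I_d)$ and independent of $G(0)$. Second derivatives of $G$ in unit directions have variance three, so Taylor's theorem gives

$$A\,G(x_a/A)=A\,G(0)+\langle x_a,\theta\rangle+\zeta_a,\qquad\|\zeta_a\|_{L^2}\le N^2/A.$$

Given $G$, dropping the remainders changes each reward by at most $\max_a|\zeta_a|$. It changes the law of the history by at most $\sqrt T\max_a|\zeta_a|$ in total variation. Regret depends only on differences of rewards, so the regret of every policy changes by at most $\mathrm{poly}(N)/A\le1$. The same estimate lets us first perturb each $x_a$ by at most $1/A$, so that the points are distinct.

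What remains is the original instance with an independent constant added to all rewards. The lower bound still holds, since this constant can be revealed. For the upper bound, play one bet first and subtract its observation from the later ones. This at most triples the bound on the estimation errors, which affects only the constants in the $O(\cdot)$ terms.

## Appendix B. Proof of the Space Bound in Theorem 1

We may assume that $N$ is large. Put $h=2^{-N}$. Round $\theta$ to the grid $h\mathbb Z^d$ and clip it to $[-N,N]^d$. Outside an event of probability $e^{-\Omega(N^2)}$, this moves each reward by at most $\mathrm{poly}(N)h$. By Pinsker's inequality, the regret of every policy changes by at most $\mathrm{poly}(N)h$.

Next, round each observation to $h\mathbb Z$ and clip it to $[-3N^3,3N^3]$. This cannot decrease the optimal regret. Conversely, any policy can be run on the rounded observation plus a uniform dither of width $h$. For each $\theta$, this changes the law of an observation by $O(h)$ in total variation. The optimal regret therefore increases by at most $\mathrm{poly}(N)h$.

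Replacing all cell probabilities by rational approximations with $N^3$ bits has no larger effect. The resulting problem is finite. For a history $\mathcal H$, let $w(\theta,\mathcal H)$ be the prior mass of $\theta$ times the likelihood of the observations. The optimal regret is $U(\emptyset)$, where $U=0$ on histories of length $T$ and

$$U(\mathcal H)=\min_a\Big\{\sum_\theta w(\theta,\mathcal H)\big(\max_{a'}f(a')-f(a)\big)+\sum_YU(\mathcal H,a,Y)\Big\}.$$

The recursion has depth $T\le N$, and all its indices and numbers have polynomially many bits. Depth-first evaluation thus uses polynomial space. ∎

## Appendix C. Proof of Proposition 1 (Upper Bound)

For a Gaussian law $\nu=N(\bar\theta,\Sigma)$ on $\theta$, define

$$\Delta(a)=\mathbb E_\nu\big[\max_{a'}f(a')-f(a)\big],\qquad w(a)=\min\{1,x_a^\top\Sigma x_a\},\qquad\lambda(\nu)=\min_a\frac{\Delta(a)}{w(a)+1/T}.$$

A subscript $t$ refers to the posterior $\nu_t$ before round $t$. The policy computes estimates $\hat\Delta_t(a)\in[\Delta_t(a),\Delta_t(a)+1/T]$ and plays a minimizer of $\hat\Delta_t(a)/(w_t(a)+1/T)$. This is a variant of information-directed sampling (Russo & Van Roy, 2018).

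Since $\max_af(a)$ is $N$-Lipschitz in $\theta$, polynomially many posterior samples give such estimates with failure probability $2^{-N}$. Failures contribute $O(1)$ to the regret.

**A lower bound for each posterior.** Let $\mathrm{OPT}(\nu)$ be the optimal $T$-round regret under the prior $\nu$. Set $B=\max_af(a)-\min_af(a)$, $L=12\ln N$ and $\kappa=1/(16L^2)$. We claim that

$$\kappa\lambda(\nu)\le2\,\mathrm{OPT}(\nu)+T\|B\|_{L^2(\nu)}\sqrt{3Te^{-L}}.\tag{6}$$

The proof compares with a reference model, as in Foster et al. (2021). Fix any policy. Let $\tau$ be the first round with $\sum_{t\le\tau}w(a_t)>\kappa$, or $T$ if there is none, where $w$ is computed under $\nu$ throughout. Let $Y\ge0$ be the regret of the first $\tau$ rounds.

Under the reference law $Q$, we draw $\theta\sim\nu$ but generate the observations from $\bar\theta$. The actions are then independent of $\theta$, so

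$$\mathbb E_QY=\mathbb E_Q\sum_{t\le\tau}\Delta(a_t)\ge\lambda(\nu)\,\mathbb E_Q\sum_{t\le\tau}\big(w(a_t)+1/T\big)\ge\kappa\lambda(\nu).$$

The variable $Y$ depends only on $\theta$ and the history up to the choice of $a_\tau$. On these variables, the true law has density

$$\exp\sum_{t<\tau}\big(u_tz_t-u_t^2/2\big)$$

with respect to $Q$. Here $u_t=\langle x_{a_t},\theta-\bar\theta\rangle$, and $z_t$ is the noise under $Q$.

Given the history, each $u_t$ with $t<\tau$ is $N(0,w(a_t))$ under $Q$. Thus $\sum_{t<\tau}u_t^2\le2L\kappa=1/(8L)$ except with probability $2Te^{-L}$. The exponential martingale with parameter $-4L$ shows that this bound and $\sum_{t<\tau}u_tz_t<-1/2$ hold together with probability at most $e^{-L}$. The density is therefore at least $1/2$ outside an event of $Q$-probability $3Te^{-L}$. Since $0\le Y\le TB$, the Cauchy–Schwarz inequality gives (6).

**Bounding the cumulative regret.** Put $p_t=w_t(a_t)+1/T$. The selection rule ensures that $\Delta_t(a_t)\le(\lambda(\nu_t)+1)p_t$. Using $\min\{1,x\}\le2\ln(1+x)$ and the matrix determinant lemma, we always have

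$$\sum_tp_t\le1+2\ln\det\Big(I+\sum_tx_{a_t}x_{a_t}^\top\Big)\le\Gamma:=1+2d\ln(1+N^3).$$

For $x\in[0,\Gamma]$, let $\sigma(x)$ be the first round $t$ with $p_1+\dots+p_t>x$, or $T$ if there is none. Whether $\sigma(x)=t$ is known before the $t$-th observation. A fresh $T$-round learner who is handed the data before round $\sigma(x)$ may ignore them, so $\mathbb E\,\mathrm{OPT}(\nu_{\sigma(x)})\le\mathrm{OPT}$. Consequently,

$$\mathbb E\sum_tp_t\,\mathrm{OPT}(\nu_t)\le\int_0^\Gamma\mathbb E\,\mathrm{OPT}(\nu_{\sigma(x)})\,dx\le\Gamma\cdot\mathrm{OPT}.$$

Finally, $p_t\le2$ and $\mathbb E\|B\|_{L^2(\nu_t)}\le4N^2$. Applying (6) in each round gives

$$R_T(\pi)\le\Gamma\,(32L^2\,\mathrm{OPT}+1)+O(L^2N^{-3/2})+O(1)=O(d\log^3N)\,(\mathrm{OPT}+1).\qquad∎$$
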